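\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\bm 1}
\newcommand{\EA}{\bm{\mathcal A}}
\newcommand{\EL}{\bm{\mathcal L}}
\newcommand{\RR}{\bm{\mathcal R}}
\newcommand{\HH}{\bm{\mathcal H}}
\newcommand{\CC}{\bm{\mathcal C}}

\title{Diffusion snapshots identify a stochastic block model\\ up to its bipartite double cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

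\begin{document}
\maketitle

\begin{abstract}
A diffusion runs on a hidden network drawn from a stochastic block model (SBM), and a few snapshots of its state are recorded. We determine which features of the model these snapshots reveal. The existing guarantee for parameter estimation needs a growing number of snapshots, and needs the edge density and the sign of the assortativity to be known. We show that $k$ snapshots determine the partition and the affinity matrix of a $k$-group SBM, density included, and that one snapshot suffices when the degrees are a small power of the network size. A single ambiguity remains, between models with the same bipartite double cover. We prove that no test can resolve it, even from polynomially many snapshots with polynomially small measurement noise. Under a mild condition on the group sizes, the total variation distance between the snapshots of two models therefore tends to zero if their double covers agree, and to one otherwise.
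\end{abstract}

\section{Introduction}

We study the blind identification problem of Schaub, Segarra, and Tsitsiklis~\cite{SST}. A network on $n$ nodes is drawn once from an SBM with $k$ groups and affinity matrix $\bm\Omega$. Its normalized adjacency matrix $\bm L$ drives $s$ trajectories
\begin{equation}\label{eq:dyn}
\bm x^{(i)}_{t+1}=\bm L\bm x^{(i)}_t,\qquad i=1,\dots,s,
\end{equation}
each started from independent white noise. The edges and the initial states are hidden, and each trajectory is seen only at time $T$. We ask which models can be told apart from such data.

\subsection{Motivation}
The appeal of blind identification is that a statistical model may be learnable when the network is not. This makes it important to know how much of the model survives in the data.

The method of~\cite{SST} compares the sample covariance of the snapshots with $\EL^{2T}$, where $\EL$ is the normalized \emph{expected} adjacency matrix. That matrix is unchanged when $\bm\Omega$ is multiplied by a constant, or when eigenvalues of $\EL$ change sign. For this reason, \cite{SST} treats $\bm\Omega$ as non-identifiable without side information. Its estimation theorem concerns two equal groups, known to be assortative and to have a given density, and its error bound vanishes only as $s\to\infty$.

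These are symmetries of an approximation, however, and the observations do not share them exactly. The realized network leaves small fluctuations within each group, and one snapshot contains $n$ of them. To settle identifiability, we have to find out what these fluctuations reveal and prove that they reveal nothing more.

\subsection{Contributions}
Call two models \emph{twins} if their affinity matrices differ by a permutation of the columns that preserves group sizes. Our main result, Theorem~\ref{T:main}, is a zero--one law: twins are asymptotically indistinguishable, and all other pairs are distinguishable with vanishing error. It holds whenever groups of equal volume have equal size, and it has three parts.

First, we give an explicit estimator that recovers the partition and $\bm\Omega$, up to twins, from $k$ snapshots (Theorem~\ref{T:k}). It needs neither the density nor $T$, and it works for all degrees $d$ with $\ln n\ll d\ll n$.

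Second, we show that one snapshot suffices, for any fixed number of groups, if $d$ is a sufficiently small power of $n$ (Theorem~\ref{T:one}).

Finally, we prove the converse against all tests (Theorem~\ref{T:twins}). For instance, in a symmetric two-group network one snapshot reveals the groups, the mean degree, and the strength of the group preference. Yet polynomially many slightly noisy snapshots do not reveal whether nodes prefer their own group or the other one.

\subsection{Related work}
Most theory on inference without edges concerns the partition. It can be recovered from filtered graph signals~\cite{SST,Wai,Rod}, from equilibria of opinion dynamics~\cite{Xing}, and from long binary time series~\cite{CO}. That one run of an averaging process can expose communities is also known~\cite{Bec,LC}. The Bayesian methods of~\cite{Hof,Pei} fit community models to nodal data without recovery guarantees. For reconstruction of all edges from voter dynamics, see~\cite{Du}.

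Closer in spirit are~\cite{DF,CLO}, which estimate the density of a hidden Erd\H os--R\'enyi graph from the variability of its nodes. They consider dense graphs and an observation window that grows with $n$. We know of no earlier result that identifies a general affinity matrix from boundedly many snapshots, or that characterizes the pairs of models which snapshots cannot separate.

Several of our tools are borrowed. The first-order fluctuations of the leading eigenvectors of $\bm L$ were found by Tang and Priebe~\cite{TP} and used for clustering in~\cite{Pis}; Lemma~\ref{L:profile} is a version of their expansion. Those works observe the graph and hence its eigenvalues, whereas our estimator uses only a subspace. Our simultaneous diagonalization step is Jennrich's method~\cite{LRA}. The orders of magnitude of cumulants in Lemma~\ref{L:poisson} are classical~\cite{LS,JM}. The converse uses an interpolation in the style of Lindeberg~\cite{Cha}, and Lemma~\ref{L:smooth} adapts the blanket and clone arguments from the study of privacy under shuffling~\cite{Bal,FMT}. For deterministic graphs, column permutations that preserve symmetry arise in the cancellation problem for direct products~\cite{Lov,Ham}.

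\subsection{Outline}
Sections~\ref{S:pre} and~\ref{S:prob} fix the notation and the problem. Section~\ref{S:res} states the results and explains the ideas behind them. Section~\ref{S:proofs} contains the proofs, with one auxiliary lemma proved in the appendix. Section~\ref{S:disc} describes what remains open.

\section{Preliminaries}\label{S:pre}

\subsection{Networks}
For an adjacency matrix $\bm A$ with degrees $d_u$, let $\bm D=\diag(d_u)$ and $\bm L=\bm D^{-1/2}\bm A\bm D^{-1/2}$, with the convention $0^{-1/2}=0$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\one_S$ for the indicator vector of a node or set of nodes $S$, and $\bm X_u$ for row $u$ of $\bm X$, viewed as a column vector. Limits are taken as $n\to\infty$. Positive constants $c,C$ may depend on all fixed parameters, and $O_P,o_P$ denote bounds in probability.

\subsection{The stochastic block model}
Fix $k\ge2$ and positive proportions $\gamma_1,\dots,\gamma_k$. Group $a$ has $n_a=\gamma_an$ nodes, and $g_u$ is the group of node $u$. Let $\bm G\in\{0,1\}^{n\times k}$ be the membership matrix and $\bm U=\bm G(\bm G^\top\bm G)^{-1/2}$. The entries $A_{uv}=A_{vu}$, $u\le v$, are independent Bernoulli variables with means $\Omega_{g_ug_v}$, where
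\[
\bm\Omega=\frac dn\,\bm B,\qquad \ln n\ll d\ll n .
\]
Throughout, a \emph{model} $\bm B$ is a fixed symmetric invertible matrix with positive entries. Put
\[
M_{ab}=\gamma_bB_{ab},\qquad \delta_a=d\sum_bM_{ab},\qquad p_{ab}=dM_{ab}/\delta_a .
\]
A node of group $a$ has on average $dM_{ab}$ neighbors in group $b$, and degree $\delta_a$. The stochastic matrix $\bm p$ is invertible. The \emph{volume} of group $a$ is $n_a\delta_a$.

Let $\EA=\E\bm A$, let $\EL$ be its normalization, and let $\bm N=\bm A\bm G$ count the neighbors of each node in each group. With probability tending to one,
\begin{equation}\label{eq:conc}
\max_{u,b}\Big|\frac{N_{ub}}{dM_{g_ub}}-1\Big|=o(1),\qquad \|\bm A-\EA\|\le C\sqrt d .
\end{equation}
The first bound follows from Chernoff's inequality. The second is \cite[Theorem 5.2]{LR}, which applies to independent edges of probability $O(d/n)$ whenever $d\ge c\ln n$.

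Let the diagonal matrix $\bm\Lambda$ hold the $k$ eigenvalues of $\bm L$ of largest modulus, and let $\bm V$ hold orthonormal eigenvectors for them. By \eqref{eq:conc}, the rank-$k$ matrix $\bm D^{-1/2}\EA\bm D^{-1/2}$ is within $C/\sqrt d$ of $\bm L$ and within $o(1)$ of $\EL$. The matrix $\EL$ has the same range as $\bm U$, and its nonzero eigenvalues are those of $\bm p$. The Weyl and Davis--Kahan inequalities thus give, for an orthogonal matrix $\bm O$,
\begin{equation}\label{eq:spec}
\|\bm\Lambda^{-1}\|\le C,\qquad \|\bm L-\bm V\bm\Lambda\bm V^\top\|\le C/\sqrt d,\qquad \|\bm V-\bm U\bm O\|=o(1).
\end{equation}

\subsection{Twin models}
\begin{definition}
Two models $\bm B,\bm B'$ are \emph{twins} if there is a permutation $\tau$ such that $\gamma_{\tau(b)}=\gamma_b$ and $B'_{ab}=B_{a\tau(b)}$ for all $a,b$.
\end{definition}
The bipartite double cover of an SBM has two copies of each group and affinity matrix $\left(\begin{smallmatrix}0&\bm\Omega\\ \bm\Omega&0\end{smallmatrix}\right)$. Twins are the models whose double covers agree after renaming the groups on the second side. Since $\bm B'$ must be symmetric, a generic model has no twin but itself. A planted partition model with equal groups has one twin for each involution $\tau$.

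\begin{assumption}\label{A:vol}
Groups of equal volume have equal size.
\end{assumption}
This holds if all sizes are equal, if all expected degrees are equal, or if all volumes are distinct.

\begin{lemma}\label{L:vol}
If $\bm B$ satisfies Assumption~\ref{A:vol}, and a model $\bm B'$ has $M'_{ab}=M_{a\tau(b)}$ for a permutation $\tau$, then $\bm B$ and $\bm B'$ are twins.
\end{lemma}
\begin{proof}
Row sums give $\delta'_a=\delta_a$. By symmetry, every model satisfies $d\sum_an_aM_{ab}=n_b\delta_b$. Hence $n_b\delta_b=n_{\tau(b)}\delta_{\tau(b)}$, so $\gamma_{\tau(b)}=\gamma_b$ and $B'_{ab}=B_{a\tau(b)}$.
\end{proof}

\section{The blind identification problem}\label{S:prob}

\subsection{Dynamical model}
We collect the snapshots of \eqref{eq:dyn} in the $n\times s$ matrix
\begin{equation}\label{eq:obs}
\bm X=\bm L^T\bm X_0+\frac{\sigma}{\sqrt{nd}}\,\bm Z,\qquad T\ge 2+\frac{2\ln n}{\ln d}.
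\end{equation}
The entries of $\bm X_0$ and $\bm Z$ are independent standard Gaussians, independent of $\bm A$. The case $\sigma=0$ is the main example of~\cite{SST}. The entries of $\bm L^T\bm X_0$ are of order $n^{-1/2}$, and their spread within a group is of order $(nd)^{-1/2}$. Thus $\sigma$ measures the noise relative to this small spread. The lower bound on $T$ is assumed throughout. When $d=n^\alpha$, it allows a constant $T$.

\subsection{Problem description}
\begin{problem}[Estimation]
Given $\bm X$ and $k$, recover the partition and $\bm\Omega$.
\end{problem}
\begin{problem}[Identifiability]
Fix the partition, and let $\mathcal P_{\bm B}$ be the law of $\bm X$ under the model $\bm B$. Find the limit of the total variation distance $\TV(\mathcal P_{\bm B},\mathcal P_{\bm B'})$.
\end{problem}

Our estimators return clusters and a $k\times k$ matrix $\widehat{\bm M}$. We call an estimator \emph{consistent} if, after renaming the clusters, it misclassifies $o_P(n)$ nodes and
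\[
\min_\tau\max_{a,b}\big|\widehat M_{a\tau(b)}/d-M_{ab}\big|=o_P(1).
\]
To estimate $\bm\Omega$, let $\hat n_a$ be the cluster sizes, choose $\tau$ to make $(\hat n_a\widehat M_{a\tau(b)})_{ab}$ closest to a symmetric matrix, and set $\widehat\Omega_{ab}=\widehat M_{a\tau(b)}/\hat n_b$. There are finitely many permutations, and at least one gives a symmetric limit. Under Assumption~\ref{A:vol}, Lemma~\ref{L:vol} then shows that $\widehat{\bm\Omega}$ agrees with the affinity matrix of a twin of the true model, with relative error $o_P(1)$ in every entry.

\section{Parameter estimation and identifiability}\label{S:res}

\subsection{Main results}
\begin{theorem}[Zero--one law]\label{T:main}
For each $k$ there is $\alpha_k>0$ with the following property. Let $d=n^\alpha$ with $\alpha\in(0,1)$, let $T$ be fixed, and suppose that
\[
0<\sigma\le 1/\ln n,\qquad s/\sigma^2\le d^{1/(k+2)^2}.
\]
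Suppose either that $s\ge k$, or that $s\ge1$ and $\alpha<\alpha_k$. If $\bm B$ satisfies Assumption~\ref{A:vol}, then for every model $\bm B'$,
\[
\TV(\mathcal P_{\bm B},\mathcal P_{\bm B'})\longrightarrow
\begin{cases}0,&\text{if $\bm B$ and $\bm B'$ are twins,}\\ 1,&\text{otherwise.}\end{cases}
\]
\end{theorem}

This follows from the next three theorems, none of which needs Assumption~\ref{A:vol}.

\begin{algorithm}[t]
\caption{Model identification from $k$ snapshots}\label{alg}
\begin{algorithmic}[1]
\item[]\textbf{Input:} $\bm X\in\R^{n\times k}$\qquad\textbf{Output:} clusters and $\widehat{\bm M}$
\STATE Cluster the nodes by exact $k$-means on the rows of $\bm X(\bm X^\top\bm X)^{-1/2}$.
\STATE Compute the mean $\bm m_a$ and covariance $\bm C_a$ of the rows of $\bm X$ in each cluster $a$.
\STATE Set $\bm K_a=\bm C_a+3\,\bm m_a\bm m_a^\top/(\bm m_a^\top\bm C_a^{-1}\bm m_a)$.
\STATE Draw $\bm t\sim\mathcal N(0,\bm I_k)$ and find the eigenvectors $\bm v_1,\dots,\bm v_k$ of $\bm K_1^{-1}\sum_at_a\bm K_a$.
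\STATE Set $\widehat M_{ab}=(\bm v_b^\top\bm m_a)^2/(\bm v_b^\top\bm K_a\bm v_b)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[$k$ snapshots]\label{T:k}
Let $\ln n\ll d\ll n$ and $s=k$. Suppose either that $\sigma=0$, or that $T$ is bounded and $\sigma\to0$. Then Algorithm~\ref{alg} is consistent and misclassifies $o_P(n/d)$ nodes.
\end{theorem}
For fixed $k$, the $k$-means step can be solved exactly in polynomial time~\cite{IKI}.

\begin{theorem}[One snapshot]\label{T:one}
For each $k$ there is $\alpha_k>0$ such that the following holds. Let $d=n^\alpha$ with $0<\alpha<\alpha_k$, let $T$ be fixed, and let $s=1$ and $0\le\sigma\le1/\ln n$. Then there is a consistent estimator that uses only $\bm X$ and $k$. It recovers the partition exactly with probability tending to one.
\end{theorem}

\begin{theorem}[Twins are indistinguishable]\label{T:twins}
Let $d=n^\alpha$ with $\alpha\in(0,1)$, let $T$ be fixed, and suppose that $0<\sigma\le1$ and $s/\sigma^2\le d^{1/(k+2)^2}$. If $\bm B$ and $\bm B'$ are twins, then $\TV(\mathcal P_{\bm B},\mathcal P_{\bm B'})\to0$.
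\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Theorem~\ref{T:twins} covers twins. Otherwise, by Lemma~\ref{L:vol}, the column permutations of $\bm M$ and of $\bm M'$ form disjoint finite sets. The estimator of Theorem~\ref{T:k} or~\ref{T:one} then gives a test whose two error probabilities vanish.
\end{proof}

Thus the density is identifiable, and so are the signs of the eigenvalues of $\EL$ for a generic model. The exchange symmetry of two equal groups, observed for $\EL^{2T}$ in~\cite{SST}, is a true obstruction.

\begin{example}
Take two equal groups and $\bm B=\left(\begin{smallmatrix}1+\mu&1-\mu\\1-\mu&1+\mu\end{smallmatrix}\right)$, with $0<|\mu|<1$. By \eqref{eq:mom} below, the group means $m_1,m_2$ and variances $v_1,v_2$ of one snapshot satisfy, to leading order,
\[
4d\,v_a=m_a^2+(\mu^{-2}-1)(m_1-m_2)^2,\qquad a=1,2.
\]
Subtracting gives $d=(m_1^2-m_2^2)/(4(v_1-v_2))$, and either equation then gives $|\mu|$. By Theorem~\ref{T:twins}, no statistic gives the sign of $\mu$.
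\end{example}

\subsection{Algorithm and proof ideas}
In the last step of the diffusion, each node sums values that are nearly constant on groups. Its $k$ observations are therefore close to an unknown linear image of $\bm N_u/\sqrt{d_u}$. The coordinates of $\bm N_u$ are nearly independent Poisson variables. Independence lets us undo the linear map, and the equality of mean and variance fixes the scale. Only the order of the coordinates is lost, which is where twins come from. With one snapshot, higher cumulants take the place of covariances.

For the converse, suppose that $A_{uv}$ and $A_{vu}$ were independent and that the dynamics alternated between $\bm L$ and $\bm L^\top$. Permuting the columns of $\bm A$ would then leave the law of the snapshots unchanged, so twins would be exactly equivalent. We show that no test notices the passage from this model to the symmetric one. The effect of coupling $A_{uv}$ to $A_{vu}$ has a part involving single nodes and a part involving pairs. The first is small because short odd cycles are rare. The second is an inner product of a matrix of small spectral norm with the Hessian of a smoothed test, and exchangeability makes the off-diagonal part of that Hessian nearly of low rank.

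\section{Theoretical analysis}\label{S:proofs}
The three subsections can be read independently, and auxiliary notation is local to each.

\subsection{Proof of Theorem~\ref{T:k}: Identification from $k$ snapshots}
Let $\bm F=\bm D^{-1/2}\bm N$.

\begin{lemma}\label{L:profile}
There is an invertible matrix $\bm R$ with $\|\bm X\bm R-\bm F\|_F=o_P(\sqrt n)$.
\end{lemma}
\begin{proof}
The $k\times k$ matrix $\bm V^\top\bm X_0$ is standard Gaussian, so its inverse is $O_P(1)$. By \eqref{eq:spec},
\[
\|\bm X(\bm V^\top\bm X_0)^{-1}\bm\Lambda^{-T}-\bm V\|_F
=O_P\big((C/\sqrt d)^T\sqrt n+C^T\sigma/\sqrt d\big)=o_P(d^{-1/2}).
\]
Here we used $(C/\sqrt d)^{T-2}\le d^{-(T-2)/4}\le n^{-1/2}$.

Next write $\bm D^{-1/2}\bm V\bm\Lambda^{-1}=\bm G\bm Y+\bm E$ with $\bm G^\top\bm E=0$. Since
\[
\sqrt d\,\bm D^{-1/2}\bm V\bm\Lambda^{-1}=\bm U\diag\big(\sqrt{d/\delta_a}\big)\bm O\bm\Lambda^{-1}+o(1),
\]
we have $\|\bm E\|_F=o(d^{-1/2})$ and $\|\bm Y^{-1}\|\le C\sqrt{nd}$. As $\EA\bm E=0$,
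\[
\bm V=\bm L\bm V\bm\Lambda^{-1}=\bm F\bm Y+\bm D^{-1/2}(\bm A-\EA)\bm E .
\]
The last term is $o(d^{-1/2})$ by \eqref{eq:conc}. Take $\bm R=(\bm V^\top\bm X_0)^{-1}\bm\Lambda^{-T}\bm Y^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:k}]
Replacing $\bm X$ by $\bm X\bm R$ applies an orthogonal map to the points in step~1. It sends $\bm m_a,\bm K_a,\bm v_b$ to $\bm R^\top\bm m_a$, $\bm R^\top\bm K_a\bm R$, $\bm R^{-1}\bm v_b$. The output is unchanged, so we may assume that $\bm X=\bm F+\bm{\mathcal E}$ with $\|\bm{\mathcal E}\|_F^2=o_P(n)$.

For $g_u=a$, write $\bm N_u=\delta_a\bm p_a+\sqrt{\delta_a}\,\bm\xi_u$. By \eqref{eq:conc}, $\max_u\|\bm\xi_u\|=o(\sqrt d)$. Hence, uniformly in $u$,
\[
\bm F_u=\bm f_a+(\bm I-\tfrac12\bm p_a\one^\top)\bm\xi_u+o(\|\bm\xi_u\|),\qquad \bm f_a=\sqrt{\delta_a}\,\bm p_a .
\]
The vectors $\bm\xi_u$ are centered, have bounded fourth moments, and have covariance $\diag(\bm p_a)+o(1)$. Two of them are independent given $A_{uv}$, which has variance $o(1)$. By Chebyshev's inequality, their mean and second moment over group $a$ converge in probability to $0$ and $\diag(\bm p_a)$.

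It follows that $\bm X^\top\bm X/(nd)$ has a positive definite limit. Step~1 is thus $k$-means on the rows of $\bm X$, in a norm uniformly equivalent to the Euclidean one. The true partition has cost $O_P(n)$, so every $\bm f_a$ lies within $O_P(1)$ of an optimal centroid. The points $\bm f_a$ are at mutual distances of order $\sqrt d$, and each row is assigned to a nearest centroid. A misclassified node therefore has $\|\bm{\mathcal E}_u\|\ge c\sqrt d$. So there are $o_P(n/d)$ such nodes, and for every $a$ they contribute $o_P(n)$ to $\sum_u\|\bm X_u-\bm f_a\|^2$. Consequently,
\begin{equation}\label{eq:mom}
\bm m_a=\sqrt{\delta_a}\,\bm p_a+o_P(1),\qquad
\bm C_a=\diag(\bm p_a)-\tfrac34\bm p_a\bm p_a^\top+o_P(1).
\end{equation}
The limit of $\bm C_a$ is positive definite and maps $\one$ to $\bm p_a/4$. Hence $\bm m_a^\top\bm C_a^{-1}\bm m_a=(4+o_P(1))\delta_a$, and $\bm K_a\to\diag(\bm p_a)$.

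The matrix in step~4 converges to the diagonal matrix with entries $\sum_at_ap_{ab}/p_{1b}$. These are almost surely distinct, because no two columns of $\bm p$ are proportional. Up to order and scale, the vectors $\bm v_b$ thus converge to the coordinate vectors. In that order, $\widehat M_{ab}=(1+o_P(1))\delta_ap_{ab}=(1+o_P(1))dM_{ab}$.
\end{proof}

\begin{remark}
The theorem extends to the polynomial dynamics of~\cite{SST}, and the polynomial need not be known. Suppose that $\bm L$ in \eqref{eq:dyn} is replaced by $f(\bm L)$, where $f(0)=0$ and $f$ does not vanish at an eigenvalue of $\bm p$. It suffices to replace $\bm\Lambda^{-T}$ by $f(\bm\Lambda)^{-T}$ in the proof of Lemma~\ref{L:profile}.
\end{remark}

\subsection{Proof of Theorem~\ref{T:one}: Identification from one snapshot}
We first define the limits of the cumulants and show that they determine the parameters. We then show that the sample cumulants converge to these limits.

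\subsubsection{The limiting cumulants}
Let $\nu$ be a finitely supported positive measure on $\R$, with mass $|\nu|>0$. The equations
\begin{equation}\label{eq:fix}
(N,S)=\int(1,y)\exp\Big\{\theta\Big(\frac y{\sqrt N}-\frac S{2N^{3/2}}\Big)\Big\}\,\nu(dy)
\end{equation}
have a unique analytic solution $N(\theta),S(\theta)$ near $\theta=0$. Define $\kappa_j^*(\nu)$ by
\[
x(\theta):=\frac{S(\theta)}{\sqrt{N(\theta)}}=\sum_{j\ge1}\kappa^*_j(\nu)\frac{\theta^{j-1}}{(j-1)!}.
\]
Solving order by order shows that $\kappa^*_j(\nu)$ is a polynomial in $|\nu|^{-1/2}$ and the moments of $\nu$. Let $\nu^\rho$ be obtained by multiplying the masses of $\nu$ by $\rho$ and dividing their locations by $\sqrt\rho$. Substitution in \eqref{eq:fix} gives
\begin{equation}\label{eq:scale}
\kappa_j^*(\nu^\rho)=\rho^{1-j}\kappa^*_j(\nu).
\end{equation}

\begin{lemma}\label{L:inj}
There is $r=r(k)\ge2$ with the following property. If $\nu$ has exactly $k$ atoms, $\tilde\nu$ has at most $k$ atoms, and $\kappa^*_j(\nu)=\kappa_j^*(\tilde\nu)$ for $j\le r$, then $\nu=\tilde\nu$.
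\end{lemma}
\begin{proof}
Write each measure as $\beta^{2}\sum_{b\le k}q_b\delta_{y_b}$ with $\sum_bq_b=1$, where $\delta_y$ is a unit mass at $y$. The differences $\kappa_j^*(\nu)-\kappa_j^*(\tilde\nu)$ are polynomials in the two sets of variables $\beta^{\pm1},q_b,y_b$. By Hilbert's basis theorem, the first $r$ of them generate the ideal of all of them, for some $r$. We may therefore assume that $x(\theta)=\tilde x(\theta)$ identically.

Put $\psi(t)=\int e^{ty}\nu(dy)$, $t=\theta/\sqrt N$, and $\phi=\theta x/(2N)$. Then \eqref{eq:fix} gives
\begin{equation}\label{eq:Nphi}
N=\psi(t)e^{-\phi},\qquad \frac{\psi'(t)}{\psi(t)}=\frac x{\sqrt N},\qquad \phi=\frac{t\psi'(t)}{2\psi(t)}.
\end{equation}
Differentiating $\ln N=\ln\psi(\theta/\sqrt N)-\theta x/(2N)$ in $\theta$ yields $N'=(x-\theta x')/2$. Hence $\tilde N=N+\Delta$ for a constant $\Delta$. Using $t$ as the local variable, the first identity in \eqref{eq:Nphi} for $\tilde\nu$ becomes
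\begin{equation}\label{eq:cont}
\tilde\psi\Big(t\sqrt{\tfrac N{N+\Delta}}\Big)=(N+\Delta)\exp\Big(\frac{\phi N}{N+\Delta}\Big).
\end{equation}
If $\Delta=0$, then $\tilde\psi=\psi$ and we are done. Suppose that $\Delta\ne0$.

By \eqref{eq:Nphi}, $\phi$ and $N$ extend holomorphically in $t$ away from the zeros of $\psi$, and $N$ does not vanish there. Since $\nu$ has at least two atoms, $\psi$ is not of the form $e^{a+bt}$. By Hadamard's theorem it has a zero $t_0$, necessarily nonzero. There $\phi$ has a pole and $N$ has an essential singularity. As $N$ omits the value $0$, Picard's theorem gives a point $t_1$ near $t_0$ with $N(t_1)=-\Delta$ and $\phi(t_1)\ne0$.

The zeros of $\psi$ and of $N+\Delta$ form a closed countable set, whose complement is connected. By analytic continuation, \eqref{eq:cont} holds at each point of the complement, for some choice of the square root. The function $w=\phi N/(N+\Delta)$ has a pole at $t_1$, so we may let $t\to t_1$ with $w\to+\infty$ through real values. The right side of \eqref{eq:cont} then has modulus at least $ce^w/w$. The left side has modulus at most $Ce^{C\sqrt w}$. This is a contradiction.
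\end{proof}

\subsubsection{Convergence of the sample cumulants}
We write $\kappa_j$ for the $j$-th cumulant. The next lemma is proved in the appendix.

\begin{lemma}\label{L:poisson}
Let $\mu$ be a finite measure of bounded support in $\R^q$, and let $d\bm Y$ be the sum of the points of a Poisson process of intensity $d\mu$. Let $h$ be smooth and compactly supported. Let $\bm m(\theta)$ be the formal power series that solves
\[
\bm m=\int\bm\omega\, e^{\theta\nabla h(\bm m)^\top\bm\omega}\mu(d\bm\omega),
\quad\text{and write}\quad h(\bm m(\theta))=\sum_{j\ge1}h_j\frac{\theta^{j-1}}{(j-1)!}.
\]
Then $d^{j-1}\kappa_j(h(\bm Y))=h_j+O(1/d)$, uniformly over $\mu$ of bounded mass and support. Each $h_j$ is a polynomial in the moments of $\mu$ and the derivatives of $h$ at $\bm m(0)$.
\end{lemma}

Set $\alpha_k=1/(6r)$, with $r$ from Lemma~\ref{L:inj}. Let $\bm x=\sqrt n\,\bm X$, and let $\hat\kappa_{a,j}$ be the $j$-th cumulant of the empirical distribution of $\{x_u:g_u=a\}$.

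\begin{lemma}\label{L:cum}
There is a random vector $\bm y\in\R^k$ such that the measures $\nu_a=\sum_bM_{ab}\delta_{y_b}$ satisfy
\[
\max_u|x_u-\kappa_1^*(\nu_{g_u})|=o_P(1),\qquad
d^{j-1}\hat\kappa_{a,j}=\kappa^*_j(\nu_a)+O_P(\ln^{-2}n)\quad(j\le r).
\]
Given $\bm A$ satisfying \eqref{eq:conc}, $\bm y$ is centered Gaussian with covariance between $c\bm I$ and $C\bm I$.
\end{lemma}
\begin{proof}
\emph{A local approximation.} Let $\bm P=\bm D^{-1}\bm A$ and $\widetilde{\bm G}=\bm D^{1/2}\bm G/\sqrt{nd}$. By \eqref{eq:conc} and \eqref{eq:spec}, $\widetilde{\bm G}$ and $(\bm V^\top\widetilde{\bm G})^{-1}$ are bounded. For $i\le T$, put $\bm c_i=(\bm V^\top\widetilde{\bm G})^{-1}\bm\Lambda^{T-i}\bm V^\top\bm X_0$. The vectors $\bm L^T\bm X_0$ and $\bm L^i\widetilde{\bm G}\bm c_i$ have the same projection on the range of $\bm V$. Since $d^{-T/2}\le1/(nd)$, we obtain
\begin{equation}\label{eq:local}
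n^{-1/2}\big\|\sqrt n\,\bm L^T\bm X_0-(\bm D/d)^{1/2}\bm P^i\bm G\bm c_i\big\|=O_P\big(d^{-i/2}+d^{-1}n^{-1/2}\big).
\end{equation}
Row $u$ of $\bm P^i\bm G$ is uniformly within $o(1)$ of row $g_u$ of $\bm p^i$. Taking $i=T$ in \eqref{eq:local} shows that the entries of $\bm x$, with or without noise, are uniformly $O_P(1)$ and are constant on groups up to a uniform error $o_P(1)$.

Now take $i=\ell:=2r$, which is at most $T$, and set $\bm y=\bm p^{\ell-1}\bm c_\ell$. This vector has the stated conditional law. The group constants must be $\sqrt{\delta_a/d}\,(\bm p\bm y)_a+o_P(1)=\kappa_1^*(\nu_a)+o_P(1)$, which proves the first claim. Put $\bm\chi_u=\sqrt{d_u/d}\,(\bm P^\ell\bm G)_u$. By \eqref{eq:local}, the group moments of the noiseless entries and of $\bm\chi_u^\top\bm c_\ell$ differ by $O_P(d^{-r})$.

\emph{Passing to a tree.} The vector $\bm\chi_u$ is determined by $\ell$ generations of breadth-first exploration from $u$. Consider the Galton--Watson tree in which a node of type $a$ has independent Poisson$(dM_{ab})$ numbers of children of type $b$. The explorations from two distinct nodes can be coupled to two independent such trees, with failure probability $O(d^{2\ell}/n)$. Indeed, outside an event of probability $n^{-\omega(1)}$, all degrees are $O(d)$, so $O(d^{\ell-1})$ nodes are explored and $O(d^\ell)$ are seen. At each explored node, the Poisson approximation and the possibility of an extra edge to a seen node cost $O(d^{\ell+1}/n)$.

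Outside the same event, $\bm\chi_u$ is bounded. By truncation and Chebyshev's inequality, the group averages of monomials in $\bm\chi_u$ equal the expectations for the root $\bm\chi$ of the tree, up to $O_P(d^\ell/\sqrt n)=O_P(d^{-r})$. The measurement noise convolves the empirical distribution with $\mathcal N(0,\sigma^2/d)$, up to errors $O_P(n^{-1/2})$ in its moments. Thus, for a root of type $a$,
\begin{equation}\label{eq:tree}
\hat\kappa_{a,j}=\kappa_j(\bm\chi^\top\bm c)\big|_{\bm c=\bm c_\ell}+\frac{\sigma^2}d\,1_{\{j=2\}}+O_P(d^{-r}).
\end{equation}

\emph{Cumulants on the tree.} Fix $\bm c$, and start a simple random walk at a child $v$ of the root $o$. Let $f_i(v)$ be the probability that it first visits $o$ at step $i$. Let $\bm b_i(v)\in\R^k$ list the probabilities that it avoids $o$ through step $i$ and is then at a node of each type. Splitting at the first return to $o$ gives
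\[
(\bm P^j\bm G)_o=\frac1{d_o}\sum_v\Big[\bm b_{j-1}(v)+\sum_{i=1}^{j-1}f_i(v)(\bm P^{j-1-i}\bm G)_o\Big].
\]
The bounded marks $\bm\omega_v=(1,(f_i(v))_{i<\ell},(\bm b_i(v))_{i<\ell})$ depend on disjoint subtrees. They therefore form a Poisson process, of intensity $d\mu_n$, say. Let $\bm Y=\sum_v\bm\omega_v/d$, with first coordinate $Y_0=d_o/d$. By the recursion, $\bm\chi^\top\bm c=h(\bm Y)$, where $h$ is $\sqrt{Y_0}$ times a fixed polynomial in $\bm Y/Y_0$. On the subspace where the $f$-coordinates vanish, $h(\bm Y)=\bm c^\top\bm Y_{\bm b_{\ell-1}}/\sqrt{Y_0}$.

By Chernoff's inequality, a child of type $b$ has a mark within $O(\ln n/\sqrt d)$ of the point $\bm\omega^b=(1,0,((\bm p^i)_b)_{i<\ell})$, except with probability $n^{-\omega(1)}$. The moments of $\mu_n$ are thus within $O(\ln n/\sqrt d)$ of those of $\mu=\sum_bM_{ab}\delta_{\bm\omega^b}$. Multiplying $h$ by a smooth cutoff equal to one near $\int\bm\omega\,\mu(d\bm\omega)$ changes the cumulants by $n^{-\omega(1)}$. We may now apply Lemma~\ref{L:poisson} to $\mu_n$, and then replace $\mu_n$ by $\mu$.

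For $\mu$, both the marks and $\bm m(\theta)$ lie in the subspace just described. There the fixed-point equation reduces to \eqref{eq:fix} for the measure $\nu$ with masses $M_{ab}$ at $(\bm p^{\ell-1}\bm c)_b$. Hence
\[
d^{j-1}\kappa_j(\bm\chi^\top\bm c)=\kappa^*_j(\nu)+O(\ln n/\sqrt d).
\]
Both main terms are polynomials of degree $j$ in $\bm c$, so the bound is uniform for bounded $\bm c$. Substituting in \eqref{eq:tree} and using $\sigma\le1/\ln n$ completes the proof.
\end{proof}

\begin{proof}[Concluding the proof of Theorem~\ref{T:one}]
Sort the entries of $\bm x$ and cut at the $k-1$ largest gaps. The vector $(\kappa^*_1(\nu_a))_a$ is a fixed invertible linear image of $\bm y$. Its coordinates are thus separated from one another and from zero in probability. By Lemma~\ref{L:cum}, the partition is exact with probability tending to one.

Set $\hat d=\hat\kappa_{1,1}^2/\hat\kappa_{1,2}$ and $\rho=d/\hat d$. Equation \eqref{eq:fix} gives $\kappa_2^*(\nu_a)=\bm y^\top(\diag(\bm p_a)-\frac34\bm p_a\bm p_a^\top)\bm y$, so $\rho$ and $1/\rho$ are $O_P(1)$. By \eqref{eq:scale},
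\[
\hat d^{\,j-1}\hat\kappa_{a,j}=\kappa^*_j(\nu_a^\rho)+O_P(\ln^{-2}n),\qquad j\le r.
\]
Consider the measures $\nu$ with at most $k$ atoms for which $\kappa_j^*(\nu)$ is within $1/\ln n$ of the left side for all $j\le r$. Among them, let $\hat\nu_a$ minimize $|\nu|+|\nu|^{-1}+\max_{y\in\operatorname{supp}\nu}|y|$.

With probability tending to one, $\nu_a^\rho$ is a candidate. Hence, with probability arbitrarily close to one, $\hat\nu_a$ lies in a fixed compact set, and $\nu_a^\rho$ lies in a fixed compact set of measures with exactly $k$ atoms. By continuity and Lemma~\ref{L:inj}, their ordered atoms and masses differ by $o_P(1)$. Let $\widehat M_{ab}$ be $\hat d$ times the mass of the $b$-th smallest atom of $\hat\nu_a$. The measures $\nu_a^\rho$ share their atoms and have masses $\rho M_{ab}$, so this estimator is consistent.
\end{proof}

\subsection{Proof of Theorem~\ref{T:twins}: Twins are indistinguishable}
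Throughout this subsection, put
\[
\eta=\frac{\ln n}{\sqrt d},\qquad \epsilon=\frac{\sigma}{\sqrt s\,\ln n}.
\]
The hypotheses give $\eta\ll\epsilon\le1$.

\subsubsection{Interpolation and reduction}
For any $\bm A\in[0,1]^{n\times n}$, symmetric or not, define
\[
\bm L=\diag(\bm A\one)^{-1/2}\bm A\diag(\bm A^\top\one)^{-1/2},\qquad \bm\Sigma=(\bm L\bm L^\top)^T .
\]
For $t\in[0,1]$, let $\mathbb P_t$ be the following law of $\bm A$. The diagonal entries and the pairs $(A_{uv},A_{vu})$, $u<v$, are independent. Each entry is Bernoulli with mean $\Omega_{g_ug_v}$. With probability $t$ a pair consists of two copies of one draw, and otherwise it consists of two independent draws. Given $\bm A$, let the columns of $\bm X$ be independent with law $\mathcal N(0,\bm\Sigma+\frac{\sigma^2}{nd}\bm I)$. Call the resulting law $\mathcal P^t_{\bm B}$.

We have $\mathcal P^1_{\bm B}=\mathcal P_{\bm B}$. At $t=0$, the laws of $\bm A$ for two twins differ by a permutation of the columns, which does not change $\bm\Sigma$. Thus $\mathcal P^0_{\bm B}=\mathcal P^0_{\bm B'}$, and it suffices to show that $\TV(\mathcal P^0_{\bm B},\mathcal P^1_{\bm B})\to0$ for every model $\bm B$.

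Call $\bm A$ \emph{good} if $\|\bm A-\EA\|\le\eta d$ and the sum of each row and each column over each group is within a factor $1\pm\eta$ of its mean. Chernoff's inequality and the matrix Bernstein inequality~\cite{Tro}, applied to the independent pairs, show that $\bm A$ is good with probability $1-n^{-\omega(1)}$, uniformly in $t$. A good matrix has $\|\bm L-\EL\|\le C\eta$. Hence $\bm\Gamma=\bm U^\top\bm\Sigma\bm U$ is within $C\eta$ of the fixed positive definite matrix $\bm\Gamma_*=\bm U^\top\EL^{2T}\bm U$. Define the rescaled fluctuations
\[
\bm z=\bm z(\bm A)=\sqrt{nd}\,(\bm I-\bm U\bm U^\top)\bm\Sigma\bm U\bm\Gamma^{-1}\in\R^{n\times k},
\]
with $\bm z=0$ if $\bm\Gamma$ is singular.

\begin{lemma}\label{L:red}
Let $\mathcal Q_t$ be the law of $\bm z+\epsilon\bm Z'$ under $\mathbb P_t$, where $\bm Z'$ is an independent standard Gaussian matrix. Then $\TV(\mathcal P^0_{\bm B},\mathcal P^1_{\bm B})\le\TV(\mathcal Q_0,\mathcal Q_1)+o(1)$.
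\end{lemma}
\begin{proof}
Fix a good $\bm A$, and let $\bm x\sim\mathcal N(0,\bm\Sigma)$. Regression on $\bm\xi=\bm U^\top\bm x\sim\mathcal N(0,\bm\Gamma)$ gives
\[
\bm x=(\bm U+\bm z/\sqrt{nd})\,\bm\xi+\bm x',
\]
with $\bm x'$ independent of $\bm\xi$. Let $\bm V$ hold the top $k$ eigenvectors of $\bm\Sigma$. The other eigenvalues are $O(\eta^{2T})$, and $(\bm U^\top\bm V)^{-1}$ is bounded. The predictor $\bm V(\bm U^\top\bm V)^{-1}\bm\xi$ is exact on the range of $\bm V$, so its mean squared error is at most $Cn\eta^{2T}$. Regression does at least as well, so $\E\|\bm x'\|^2\le Cn\eta^{2T}$.

Because of the Gaussian measurement noise, deleting $\bm x'$ from all $s$ columns changes the law of $\bm X$ in total variation by at most
\[
C\frac{\sqrt{nd}}{\sigma}\sqrt{sn}\,\eta^T\le C\frac{\sqrt s}{\sigma}\frac{(\ln n)^T}{\sqrt d}=o(1).
\]
Replacing the covariance of $\bm\xi$ by $\bm\Gamma_*$ costs another $C\sqrt s\,\eta=o(1)$. After these changes,
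\[
\sqrt{nd}\,\bm X=\sqrt{nd}\,\bm U\bm\Xi+\bm z\bm\Xi+\sigma\bm Z,
\]
where $\bm\Xi\in\R^{k\times s}$ is independent of $\bm A$ and its law does not depend on $t$. With probability $1-o(1)$ we have $\epsilon\|\bm\Xi\|\le\sigma$. Given such a $\bm\Xi$, we can generate $\bm z\bm\Xi+\sigma\bm Z$ from $(\bm z+\epsilon\bm Z')\bm\Xi$ by adding independent Gaussian rows of covariance $\sigma^2\bm I-\epsilon^2\bm\Xi^\top\bm\Xi$. Such processing cannot increase total variation.
\end{proof}

Both $\mathcal Q_0$ and $\mathcal Q_1$ are invariant under permutations of the rows within groups. Their total variation distance is therefore attained by an invariant test $\varphi:\R^{n\times k}\to[0,1]$. Put
\[
\Phi(\bm z)=\E\,\varphi(\bm z+\epsilon\bm Z'),\qquad \Psi(\bm A)=\Phi(\bm z(\bm A)).
\]
Let $\Delta_{uv}$ denote the difference between the values at $A_{uv}=1$ and $A_{uv}=0$. Let $q_{uv}=\Omega_{g_ug_v}(1-\Omega_{g_ug_v})\le Cd/n$. Differentiating the law of each pair gives
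\begin{equation}\label{eq:interp}
\frac{\mathrm d}{\mathrm dt}\E_t\Psi=\frac12\E_tJ,\qquad J=\sum_{u\ne v}q_{uv}\Delta_{uv}\Delta_{vu}\Psi .
\end{equation}
We will show that $\sup_t\E_t|J|\to0$. Matrices that are not good contribute $o(1)$, since $|J|\le2n^2$. From now on, fix a good $\bm A$.

\subsubsection{The influence of a pair of entries}
Consider the bipartite graph on the nodes $1,\dots,n,\bar1,\dots,\bar n$ in which $u$ and $\bar v$ are joined when $A_{uv}=1$. Its normalized adjacency matrix is $\bm H=\left(\begin{smallmatrix}0&\bm L\\ \bm L^\top&0\end{smallmatrix}\right)$. Extend $\bm U$ by zero on the barred nodes. Let $\bm Q$ be the $n\times2n$ matrix that restricts a vector to the unbarred nodes and subtracts its group means. Then
\begin{equation}\label{eq:z}
\bm z=\sqrt{nd}\,\bm Q\bm W\bm\Gamma^{-1},\qquad \bm W=\bm H^{2T}\bm U,\qquad\bm\Gamma=\bm U^\top\bm W,\qquad\|\bm Q\bm H\|\le C\eta .
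\end{equation}
By induction on $j\le2T$, goodness gives
\begin{equation}\label{eq:rows}
(\bm H^j\bm U)_x=n^{-1/2}(\bm b+O(\eta)),
\end{equation}
where $\bm b$ depends only on $j$ and on the side and group of $x$. In particular, $\max_i\|\bm z_i\|\le C\ln n$.

We bound influences using the symmetric nonnegative matrix
\[
\RR=\sum_{j=0}^{2T}\bm H^j+\frac1n\one\one^\top .
\]
Its row sums are at most $C$, and its off-diagonal entries lie between $1/n$ and $C/d$. For $u\ne v$, the entries $A_{uv}$ and $A_{vu}$ correspond to the disjoint edges $e=\{u,\bar v\}$ and $\bar e=\{v,\bar u\}$. Write $\partial_e,\partial_{\bar e}$ for the derivatives in these entries, and set
\[
\bm r_e=\RR\one_e,\qquad \rho_e=\one_e^\top\RR\one_{\bar e}\in[1/n,C/d].
\]

\begin{lemma}\label{L:infl}
Let $\bm A'\in[0,1]^{n\times n}$ agree with $\bm A$ outside the entries $(u,v)$ and $(v,u)$. At $\bm A'$, for every row $i$,
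\begin{align*}
\partial_e\bm z_i&=d^{-1/2}\big[\bm\zeta_e(i)+O\big(\eta\, r_e(i)+d^{-1}\rho_er_{\bar e}(i)\big)\big],\\
\|\partial_e\partial_{\bar e}\bm z_i\|&\le Cd^{-3/2}\rho_e\big(r_e(i)+r_{\bar e}(i)\big).
\end{align*}
Here $\bm\zeta_e(i)$ is row $i$ of a matrix
\[
\bm\zeta_e=\sum_{x\in e}\sum_{j=0}^{2T}\bm Q\bm H^j\one_x\,\bm\beta_{j,x}^\top ,
\]
in which $\bm H$ is evaluated at $\bm A$. The vectors $\bm\beta_{j,x}\in\R^k$ are bounded and depend only on $j$, the side of $x$, and $(g_u,g_v)$. Moreover, $\|\bm\zeta_e(i)\|\le Cr_e(i)$ and $\sum_i\|\bm z_i(\bm A')-\bm z_i(\bm A)\|\le C/\sqrt d$.
\end{lemma}
\begin{proof}
Let $\bm H'$ be the matrix $\bm H$ at $\bm A'$. It also satisfies \eqref{eq:rows}, and entrywise
\[
|\bm H'-\bm H|\le\frac Cd\big(\bm H+\one_e\one_e^\top+\one_{\bar e}\one_{\bar e}^\top\big).
\]
For $x\in e$ and $j\le2T$, we deduce that
\begin{equation}\label{eq:pert}
|\bm H'^j\one_x-\bm H^j\one_x|\le\frac Cd(\bm r_e+\rho_e\bm r_{\bar e}).
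\end{equation}
To see this, expand the power using the entrywise bound. Each term carries a factor $C/d$. If a term has no rank-one factor, or its leftmost one belongs to $e$, it is at most $C\bm r_e/d$. Otherwise, it contains a power of $\bm H$ joining $\bar e$ to $e$, and it is at most $C\rho_e\bm r_{\bar e}/d$. By \eqref{eq:pert}, the entries of $\bm H'^j$ between $e$ and $\bar e$ are at most $C\rho_e$.

With $d_x$ denoting degrees in the bipartite graph,
\[
\partial_e\bm H=\frac{\one_u\one_{\bar v}^\top+\one_{\bar v}\one_u^\top}{\sqrt{d_ud_{\bar v}}}
-\sum_{x\in e}\frac{\one_x\one_x^\top\bm H+\bm H\one_x\one_x^\top}{2d_x}.
\]
At $\bm A'$, the matrix $\partial_e\bm W$ is thus a fixed linear combination of the terms
\[
(d_xd_y)^{-1/2}\,\bm H'^j\one_x\,(\bm H'^l\bm U)_y^\top,\qquad x,y\in e,\quad j+l\le2T.
\]
Applying $\partial_{\bar e}$ does not affect $d_x$ or $d_y$. It splits one of the powers, producing a further factor $O(1/d)$ and an entry between $e$ and $\bar e$. Hence the rows of $\partial_e\partial_{\bar e}\bm W$ are bounded by $Cd^{-2}n^{-1/2}\rho_e(\bm r_e+\bm r_{\bar e})$. Summing over rows gives
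\[
\partial_e\bm\Gamma=O\Big(\frac1{nd}\Big),\qquad\partial_e\partial_{\bar e}\bm\Gamma=O\Big(\frac{\rho_e}{nd^2}\Big).
\]

The entries of $\bm r_e$ are at least $1/n$ and have bounded sum. So $\bm Q$ preserves entrywise bounds by $\bm r_e$ or $\bm r_{\bar e}$, up to a constant. Now
\[
\partial_e\bm z=\sqrt{nd}\,\bm Q(\partial_e\bm W)\bm\Gamma^{-1}-\bm z(\partial_e\bm\Gamma)\bm\Gamma^{-1}.
\]
The second term has rows of order $\ln n/(nd)=\eta d^{-1/2}/n$. In the first term, use \eqref{eq:rows} and \eqref{eq:pert}, replace the degrees by their means, and replace $\bm\Gamma$ by $\bm\Gamma_*$. This gives the first formula. The second follows from the product rule in \eqref{eq:z} and $\rho_e\ge1/n$. The last claim follows by integrating the first derivatives from $\bm A$ to $\bm A'$.
\end{proof}

The two edges $e$ and $\bar e$ act on a common node mainly through walks from a node to its barred copy. To count these, put $o_i=\sum_u\mathcal R_{iu}\mathcal R_{i\bar u}$ for $1\le i\le n$. Then
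\begin{equation}\label{eq:o}
1/n\le\mathcal R_{i\bar i}\le o_i\le C/d .
\end{equation}

\begin{lemma}\label{L:odd}
Uniformly in $t$, we have $\E_t[\|\bm o\|^2;\ \bm A\text{ good}]\le C/d$.
\end{lemma}
\begin{proof}
By \eqref{eq:o}, $\|\bm o\|^2\le(C/d)\sum_u(\RR^2)_{u\bar u}$. The sum is at most $C+C\sum_{j\le4T}d^{-j}W_j$, where $W_j$ counts the walks of length $j$ from some $u$ to $\bar u$. Such a walk has odd length. Erasing the bars maps it injectively to a closed walk in the graph with adjacency matrix $\max(\bm A,\bm A^\top)$. That graph has independent edges and loops, of probability at most $Cd/n$.

A closed walk of odd length cannot trace a tree. So if it uses $m\le j$ distinct edges, it visits at most $m$ nodes. Each of the finitely many shapes of walk thus has expected count at most $n^m(Cd/n)^m\le C'd^j$. Hence $\E_tW_j=O(d^j)$.
\end{proof}

\subsubsection{Smoothness of invariant tests}
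Tile $\R^k$ by cubes of diameter $\epsilon$. A \emph{cell} consists of the nodes of one group whose rows $\bm z_i(\bm A)$ lie in one cube. There are at most $K=C(\ln n/\epsilon)^k$ nonempty cells. Let $w_i$ be the reciprocal of the square root of the size of the cell of $i$. Then $w_i\le1$ and $\|\bm w\|^2\le K$.

\begin{lemma}\label{L:smooth}
Suppose that $\max_i\|\bm z'_i-\bm z_i\|\le\epsilon$. Let $\partial$ be a partial derivative of order $m\in\{1,2,3\}$, and let $I$ be the set of rows it involves. Then $|\partial\Phi(\bm z')|\le C\epsilon^{-m}\prod_{i\in I}w_i$.
\end{lemma}
\begin{proof}
Rescale so that $\epsilon=1$. For $i\in I$, choose disjoint sets $S_i\ni i$, each contained in the cell of $i$ and of size at least $w_i^{-2}/6$. Let $\pi_i=\mathcal N(\bm z_i,\frac34\bm I)$.

For $j\in S_i$ we have $\|\bm z_j'-\bm z_i\|\le2$, so $\mathcal N(\bm z'_j,\bm I)\ge c\,\pi_i$ as measures. We may thus draw each noisy row $\bm y_j$, $j\in S_i\setminus\{i\}$, from $\pi_i$ with probability $c$, and from a residual law otherwise. Let $S_i'$ consist of $i$ and the rows drawn from $\pi_i$.

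For $i\in I$, the relevant derivative of the density of $\mathcal N(\bm z'_i,\bm I)$ equals $f_i$ times the density of $\pi_i$, for some function $f_i$. Under $\pi_i$, this function has mean zero. It has variance at most $C$, because $\frac34>\frac12$. Drawing $\bm y_i$ from $\pi_i$, we obtain
\[
\partial\Phi(\bm z')=\E\Big[\varphi(\bm y)\prod_{i\in I}f_i(\bm y_i)\Big]
=\E\Big[\varphi(\bm y)\prod_{i\in I}\frac1{|S'_i|}\sum_{j\in S'_i}f_i(\bm y_j)\Big].
\]
The second equality uses the invariance of $\varphi$, conditionally on the sets $S'_i$. The averages are independent, and each has second moment at most $C\,\E|S_i'|^{-1}\le C'w_i^2$. Since $|\varphi|\le1$, the lemma follows.
\end{proof}

\subsubsection{Concluding the proof of Theorem~\ref{T:twins}}
By the mean value theorem, $\Delta_{uv}\Delta_{vu}\Psi=\partial_e\partial_{\bar e}\Psi(\bm A')$ for some $\bm A'$ as in Lemma~\ref{L:infl}. By the chain rule, this equals
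\begin{equation}\label{eq:chain}
\sum_i\Big(\nabla_i\Phi^\top\partial_e\partial_{\bar e}\bm z_i+\partial_e\bm z_i^\top(\nabla^2_{ii}\Phi)\,\partial_{\bar e}\bm z_i\Big)
+\sum_{i\ne j}\partial_e\bm z_i^\top(\nabla^2_{ij}\Phi)\,\partial_{\bar e}\bm z_j .
\end{equation}
Split $J=J_1+J_2$ according to these two sums. Lemma~\ref{L:smooth} applies on the segment from $\bm z(\bm A)$ to $\bm z(\bm A')$, since $d^{-1/2}\ll\epsilon$. Extend $\bm w$ by zero on the barred nodes. As $\|\RR\bm w\|^2\le CK$,
\begin{equation}\label{eq:sum}
\frac1n\sum_{u\ne v}\big(\bm w^\top\bm r_e+\bm w^\top\bm r_{\bar e}\big)^2\le CK .
\end{equation}

\emph{Single nodes.} By Lemmas~\ref{L:infl} and~\ref{L:smooth},
\[
|J_1|\le\frac{C}{\epsilon^2n}\sum_{u\ne v}\Big[d^{-1/2}\rho_e\,\bm w^\top(\bm r_e+\bm r_{\bar e})+\sum_iw_ir_e(i)r_{\bar e}(i)\Big].
\]
Recall that $r_e(i)=\mathcal R_{iu}+\mathcal R_{i\bar v}$ and $\rho_e=\mathcal R_{uv}+\mathcal R_{\bar u\bar v}+\mathcal R_{u\bar u}+\mathcal R_{v\bar v}$. The bounds on $\RR$ and \eqref{eq:o} give
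\begin{equation}\label{eq:diag}
\frac1n\sum_{u\ne v}r_e(i)r_{\bar e}(i)\le Co_i,\qquad
\frac1n\sum_{u\ne v}\rho_e^2\le C\big(d^{-1}+\|\bm o\|^2\big).
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:sum},
\begin{equation}\label{eq:J1}
|J_1|\le C\epsilon^{-2}\sqrt K\,\big(d^{-1/2}+\|\bm o\|\big).
\end{equation}

\emph{Pairs of nodes.} Let $\HH$ be the $nk\times nk$ matrix with blocks $\HH_{ij}=\nabla_{ij}^2\Phi(\bm z(\bm A))$ for $i\neq j$, and zero diagonal blocks. The bound on third derivatives shows that $\nabla^2_{ij}\Phi(\bm z(\bm A'))$ is within $C\epsilon^{-3}d^{-1/2}w_iw_j$ of $\HH_{ij}$. Hence Lemma~\ref{L:infl} and \eqref{eq:sum} give
\begin{equation}\label{eq:J2}
J_2=\langle\HH,\CC\rangle+O(\epsilon^{-3}\eta K),\qquad
\CC_{ij}=\sum_{u\ne v}\frac{q_{uv}}d\,\bm\zeta_e(i)\bm\zeta_{\bar e}(j)^\top,
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the trace inner product. We claim that
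\begin{equation}\label{eq:C}
\sum_{i,j}w_iw_j\|\CC_{ij}\|\le CK,\qquad\|\CC_{ii}\|\le C/d,\qquad\|\CC\|\le C\eta .
\end{equation}
The first two bounds follow from \eqref{eq:sum}, \eqref{eq:diag}, and \eqref{eq:o}.

For the third, include the terms $u=v$, using the same formula for $\bm\zeta_e$. This changes $\CC$ by $O(1/n)$ in norm. The result is a sum of boundedly many Kronecker products of a bounded $k\times k$ matrix with a matrix
\[
\bm Q\bm H^j\Big(\frac1n\sum_{g_u=a,\ g_v=b}\one_x\one_{x'}^\top\Big)\bm H^l\bm Q^\top,\qquad x\in\{u,\bar v\},\quad x'\in\{v,\bar u\}.
\]
The middle factor has norm at most one. If $j\ge1$ or $l\ge1$, the product is $O(\eta)$ by \eqref{eq:z}. If $j=l=0$, the product vanishes. Indeed, $\bm Q$ annihilates barred coordinates, and in the remaining case $(x,x')=(u,v)$ it annihilates the group indicators. This proves \eqref{eq:C}.

\emph{Low-rank approximation.} For $h\in(0,1)$, subdivide each cube into at most $(2/h)^k$ cubes of diameter at most $h\epsilon$. This splits the cells into at most $CKh^{-k}$ \emph{fine cells}. Take pairs $i\ne j$ and $i'\ne j'$ such that $i,i'$ share a fine cell and $j,j'$ share a fine cell. Some permutation that preserves the fine cells and moves at most four nodes maps one pair to the other. It moves the rows of $\bm z$ by a total of at most $4h\epsilon$. The invariance of $\Phi$ and the bound on third derivatives give
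\[
\|\HH_{ij}-\HH_{i'j'}\|\le Ch\epsilon^{-2}w_iw_j .
\]
Define $\overline{\HH}$ to be constant on each product of two fine cells. Its value there is one of the off-diagonal blocks of $\HH$ in that product, or zero if there is none. Then $\|\overline{\HH}_{ij}\|\le C\epsilon^{-2}w_iw_j$ for all $i,j$. So $\overline{\HH}$ has Frobenius norm at most $C\epsilon^{-2}K$ and rank at most $CKh^{-k}$. Its nuclear norm is therefore at most $C\epsilon^{-2}K^{3/2}h^{-k/2}$.

Apply the three bounds in \eqref{eq:C} to the off-diagonal part of $\HH-\overline{\HH}$, to its diagonal part, and to $\overline{\HH}$, respectively. This gives
\begin{equation}\label{eq:HC}
|\langle\HH,\CC\rangle|\le C\epsilon^{-2}K\big(h+d^{-1}+\eta\sqrt K\,h^{-k/2}\big).
\end{equation}

Combining \eqref{eq:J1}, \eqref{eq:J2}, \eqref{eq:HC}, and Lemma~\ref{L:odd}, we obtain
\[
\sup_t\E_t|J|\le C\epsilon^{-2}K\big(h+\eta/\epsilon+\eta\sqrt K\,h^{-k/2}\big)+o(1).
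\]
Choose $h=\epsilon^2/(K\ln n)$. The first term is then $O(1/\ln n)$. The other two are at most
\[
(\ln n)^{C}d^{-1/2}\epsilon^{-(k+1)(k+4)/2}.
\]
This tends to zero, because $\epsilon^{-1}\le d^{1/(2(k+2)^2)}\ln n$ and $(k+1)(k+4)<2(k+2)^2$. By \eqref{eq:interp}, $\TV(\mathcal Q_0,\mathcal Q_1)\to0$. Lemma~\ref{L:red} completes the proof.\qed

\section{Discussion}\label{S:disc}
The deviation of a network from its expectation, which enters~\cite{SST} as an error term, is what makes the full affinity matrix accessible. A few snapshots reveal how many neighbors of each kind a node has. They do not reveal which group each kind corresponds to, beyond what the symmetry of $\bm\Omega$ implies.

Our results have three limitations. First, Theorem~\ref{T:twins} needs measurement noise, although the noise may be polynomially smaller than the fluctuations that the estimators use. We have not proved it for $\sigma=0$, and we do not expect the exponent $1/(k+2)^2$ to be sharp. Second, the constant $\alpha_k$ comes from Hilbert's basis theorem and is not explicit. Third, if Assumption~\ref{A:vol} fails, then $\bm M'$ may be a column permutation of $\bm M$ although the models are not twins. We do not determine whether such a pair can be distinguished.

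The proof of Theorem~\ref{T:twins} also uses that all walks in $\bm L^T$ have the same parity. It would be interesting to know how many snapshots separate twins under a lazy diffusion, where this fails.

\appendix
\section{Omitted proofs}
\subsection{Proof of Lemma~\ref{L:poisson}}
The fixed-point equation determines the coefficients of $\bm m(\theta)$ recursively. This shows that $h_j$ is a polynomial of the stated kind, involving derivatives of order at most $j$.

Every $L^p$ norm of $\bm Y-\bm m(0)$ is $O(d^{-1/2})$. Replacing $h$ by its Taylor polynomial of degree $2j$ at $\bm m(0)$ thus changes $\kappa_j$ by $O(d^{-j})$ and leaves $h_j$ unchanged. So we may assume that $h$ is a polynomial.

A joint cumulant of $i$ coordinates of $\bm Y$ equals $d^{1-i}$ times a moment of $\mu$. The Leonov--Shiryaev formula~\cite{LS} expresses the joint cumulant of $i$ monomials as a sum over the partitions of their factors that connect all $i$ monomials. Each partition contributes the product of the cumulants of its blocks. Connectedness forces $\sum(|\text{block}|-1)\ge i-1$. Hence the joint cumulant of $i$ polynomials in $\bm Y$ is $d^{1-i}$ times a polynomial in $1/d$.

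For a polynomial $f$, define the formal power series
\[
\langle f\rangle=\frac{\E[f(\bm Y)e^{\theta dh(\bm Y)}]}{\E[e^{\theta dh(\bm Y)}]}
=\sum_{i\ge0}\frac{(\theta d)^i}{i!}\,\kappa\big(f,\underbrace{h,\dots,h}_{i}\big),
\]
where all functions are evaluated at $\bm Y$. Its coefficients are polynomials in $1/d$. Likewise,
\[
\langle f\tilde f\rangle-\langle f\rangle\langle\tilde f\rangle=\sum_{i\ge0}\frac{(\theta d)^i}{i!}\,\kappa\big(f,\tilde f,h,\dots,h\big),
\]
and these coefficients are divisible by $1/d$. Modulo $1/d$, the map $f\mapsto\langle f\rangle$ is therefore a ring homomorphism, so $\langle f\rangle\equiv f(\langle\bm Y\rangle)$.

The Mecke formula for Poisson processes states that $\E[\bm Yf(\bm Y)]=\int\bm\omega\,\E f(\bm Y+\bm\omega/d)\,\mu(d\bm\omega)$. Applied to each coefficient, it gives
\[
\langle\bm Y\rangle=\int\bm\omega\,\big\langle e^{\theta d[h(\bm Y+\bm\omega/d)-h(\bm Y)]}\big\rangle\,\mu(d\bm\omega)
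\equiv\int\bm\omega\,e^{\theta\nabla h(\langle\bm Y\rangle)^\top\bm\omega}\mu(d\bm\omega).
\]
By uniqueness, $\langle\bm Y\rangle\equiv\bm m(\theta)$, and hence $\langle h\rangle\equiv h(\bm m(\theta))$. The coefficient of $\theta^{j-1}/(j-1)!$ in $\langle h\rangle$ is $d^{j-1}\kappa_j(h(\bm Y))$, which proves the claim. All error terms are polynomials in bounded quantities, so the estimate is uniform.\qed

\end{document}
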